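\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ax}[1]{\mathrm{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SF}{\mathsf{S4}}
\newcommand{\csf}{\mathsf{CS4}}
\newcommand{\isf}{\mathsf{IS4}}
\newcommand{\gsf}{\mathsf{GS4}}
\newcommand{\gsfc}{\mathsf{GS4^c}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}

\title{Counting the modalities of non-classical variations of S4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pacheco recently determined which of $\csf$, $\isf$, $\gsf$, and $\gsfc$ have finitely many modalities. We sharpen his results for each of these logics.
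In $\csf$, all equivalences between $\{\neg,\Diamond\}$-modalities follow from $\neg\neg\neg=\neg$ and $\Diamond\Diamond=\Diamond$, so the number of modalities grows exponentially with their length; once $\Box$ is allowed, no finite set of reduction laws is complete.
The logics $\isf$ and $\gsf$ have the same equivalences between modalities. We give normal forms and eight complete laws, and find exactly $7\ell+37$ modalities of length at most $\ell$ when $\ell\geq 9$.
In every extension of $\isf$, this count is eventually linear with slope $0$, $4$, $5$, or $7$, and the slope is $0$ exactly when the powers of $\neg\neg\Box\Diamond$ stabilize.
Finally, $\gsfc$ has exactly $35$ modalities; the previous upper bound was $105$.
\end{abstract}

\section{Introduction}

A modality is a word in the symbols $\neg$, $\Box$, and $\Diamond$. Up to equivalence, classical $\SF$ has fourteen of them, namely
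\begin{equation}\label{eq:seven}
\eps,\quad \Box,\quad \Diamond,\quad \Box\Diamond,\quad \Diamond\Box,\quad \Box\Diamond\Box,\quad \Diamond\Box\Diamond
\end{equation}
and their negations. This theorem of Parry~\cite{parry} is the logical form of Kuratowski's closure-complement theorem~\cite{kuratowski}.

Pacheco~\cite{pacheco} examined what remains of it in the logics
\[
\csf\subseteq\isf\subseteq\gsf\subseteq\gsfc .
\]
He showed that all four have finitely many $\{\Box,\Diamond\}$- and $\{\neg,\Box\}$-modalities, that only $\csf$ has infinitely many $\{\neg,\Diamond\}$-modalities, and that only $\gsfc$ has finitely many modalities in all three symbols, with an upper bound of $105$. We prove the following.
\begin{itemize}
\item The laws $\neg\neg\neg=\neg$ and $\Diamond\Diamond=\Diamond$ generate all equivalences between $\{\neg,\Diamond\}$-modalities in $\csf$. No finite set of laws does so for its $\{\neg,\Box,\Diamond\}$-modalities (Theorems~\ref{thm:free} and~\ref{thm:nfp}).
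\item The logics $\isf$, $\gsf$, and $\isf+\ax{RV}$ have the same equivalences between modalities. Eight laws generate them, and the normal forms consist of seven infinite sequences and $42$ further words (Theorem~\ref{thm:isf}).
\item An extension of $\isf$ has finitely many modalities iff it proves the schema $(\neg\neg\Box\Diamond)^{k+1}\varphi\to(\neg\neg\Box\Diamond)^k\varphi$ for some $k\geq1$. Otherwise, the number of its modalities of length at most $\ell$ is eventually linear in $\ell$ with slope $4$, $5$, or $7$, and each slope occurs (Theorems~\ref{thm:criterion} and~\ref{thm:slopes}).
\item $\gsfc$ has exactly $35$ modalities, and nine laws generate its equivalences (Theorem~\ref{thm:gsfc}).
\end{itemize}
The logic $\gsfc$ arises from $\isf$ by adding two axioms, $\ax{GD}$ and $\ax{RV}$. So neither axiom alone creates a single new equivalence between modalities, while the two together reduce infinitely many classes to $35$.

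The table collects the counts. An entry involving $\ell$ counts the modalities of length at most $\ell$, and $\rho\approx1.3247$ is the real root of $x^3=x+1$. The entry in brackets is quoted from Font~\cite{font} and is not used below.
\[
\begin{array}{l|cccc}
 &\{\Box,\Diamond\}&\{\neg,\Box\}&\{\neg,\Diamond\}&\{\neg,\Box,\Diamond\}\\ \hline
\csf&7&[31]&\Theta(\rho^\ell)&2^{\Theta(\ell)}\\
\isf,\ \gsf,\ \isf+\ax{RV}&7&22&24&7\ell+37\quad(\ell\geq9)\\
\gsfc&7&22&16&35
\end{array}
\]

\paragraph{Background.}
For $\csf$ see Alechina \emph{et al.}~\cite{alechina}, for $\isf$ see Fischer Servi~\cite{servi} and Simpson~\cite{simpson}, and for the G\"odel logics see~\cite{caicedo,rodriguez,balbiani}. The closest work to ours is~\cite{pacheco}. From it we take the basic reductions and, with one world removed, the frame which shows that $\gsf$ has infinitely many modalities. The word $\neg\neg\Box\Diamond$ is a cyclic shift of the word iterated there.

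Do\v sen~\cite{dosen} and Font~\cite{font} treated the modalities of $\Diamond$-free intuitionistic $\SF$. This logic is the $\Diamond$-free fragment of $\csf$, as one sees by reading every $\Diamond\varphi$ as true. Do\v sen also found infinitely many modalities in a $\Box$-free system. Ciraulo~\cite{ciraulo} and Bowron~\cite{bowron} studied the $31$ operators generated by an interior operator and a pseudocomplement on a poset.

On the classical side, Bellissima~\cite{bellissima} determined the modalities of $\mathsf{KT}$. Our proof of Theorem~\ref{thm:free} is a reduction to the fact that distinct $\{\Box,\Diamond\}$-modalities are inequivalent in $\mathsf{KT}$, and we include a proof of that fact. Theorem~\ref{thm:slopes} may be compared with the six possible Kuratowski monoids of a nonempty topological space~\cite{gardner}.

\section{Preliminaries}

\paragraph{Syntax.}
Formulas are built from variables and $\bot$ by $\land,\lor,\to,\Box,\Diamond$, and $\neg\varphi$ abbreviates $\varphi\to\bot$. We use the systems of~\cite{pacheco}.

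\begin{definition}
The system $\csf$ has the rules of \emph{modus ponens} and necessitation. Its axioms are the intuitionistic tautologies and the schemas
\begin{itemize}
\item $\ax K$: $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$ and $\Box(\varphi\to\psi)\to(\Diamond\varphi\to\Diamond\psi)$;
\item $\ax T$: $\Box\varphi\to\varphi$ and $\varphi\to\Diamond\varphi$;
\item $\ax 4$: $\Box\varphi\to\Box\Box\varphi$ and $\Diamond\Diamond\varphi\to\Diamond\varphi$.
\end{itemize}
By a \emph{logic} we mean a superset of $\csf$ closed under the two rules. Consider also the schemas
\begin{align*}
\ax{N_\Diamond}&: \neg\Diamond\bot, &
\ax{FS}&: (\Diamond\varphi\to\Box\psi)\to\Box(\varphi\to\psi),\\
\ax{DP}&: \Diamond(\varphi\lor\psi)\to\Diamond\varphi\lor\Diamond\psi, &
\ax{RV}&: \Box(\varphi\lor\psi)\to\Box\varphi\lor\Diamond\psi,\\
\ax{GD}&: (\varphi\to\psi)\lor(\psi\to\varphi).
\end{align*}
Put $\isf:=\csf+\{\ax{N_\Diamond},\ax{FS},\ax{DP}\}$, $\gsf:=\isf+\ax{GD}$, and $\gsfc:=\gsf+\ax{RV}$. We also use $\csf^+:=\csf+\{\ax{N_\Diamond},\ax{DP},\ax{GD}\}$, which has every axiom of $\gsf$ except $\ax{FS}$.
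\end{definition}
Each of these named systems is contained in classical $\SF$.

\paragraph{Algebraic and birelational semantics.}
A \emph{$\Lambda$-algebra} is a Heyting algebra with operations $b$ and $d$, interpreting $\Box$ and $\Diamond$, in which every member of $\Lambda$ always takes the value $1$. If $b1=1$, it is enough to check the axioms. We write $n$ for the pseudocomplement and $j$ for $nn$.

A \emph{frame} is a set with preorders $\preceq$ and $\sqsubseteq$ such that:
\begin{itemize}
\item if $w\sqsubseteq v$ and $w\preceq w'$, then $w'\sqsubseteq v'$ for some $v'\succeq v$;
\item if $w\sqsubseteq v\preceq v'$, then $w'\sqsubseteq v'$ for some $w'\succeq w$.
\end{itemize}
For a $\preceq$-upset $E$, put
\[
bE:=\{w\mid w\preceq w'\sqsubseteq v\text{ implies }v\in E\},\qquad
dE:=\{w\mid w\sqsubseteq v\text{ for some }v\in E\}.
\]
By the usual soundness theorem~\cite{servi,simpson,balbiani}, the $\preceq$-upsets form an $\isf$-algebra. They form a $\gsf$-algebra if the $\preceq$-successors of each point form a chain.

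Most of our frames are \emph{layered}. Such a frame is given by a poset $P$, a set $D$, and preorders $R_p$ on $D$ which increase with $p\in P$. Its points are the pairs $(p,x)\in P\times D$. We let $(p,x)\preceq(p',x)$ when $p\leq p'$, and $(p,x)\sqsubseteq(p,y)$ when $xR_py$. Both frame conditions are immediate. We regard an upset $E$ as a family $(E(x))_{x\in D}$ of upsets of $P$; the Heyting operations then act coordinatewise. If $P$ is a chain, $\ax{GD}$ is valid. If all $R_p$ equal one relation $R$, then
\[
bE(x)=\bigcap_{xRy}E(y),\qquad dE(x)=\bigcup_{xRy}E(y),
\]
and so $\ax{RV}$ is valid.

\paragraph{Modalities.}
In calculations we write $n,b,d$ for $\neg,\Box,\Diamond$ in words as well, and again $j:=nn$. An \emph{$X$-modality} is a word over $X\subseteq\{n,b,d\}$; when $X$ is not mentioned, all three letters are allowed. Words act on formulas and on algebras, rightmost letter first. A word is \emph{even} or \emph{odd} according to its number of $n$'s. Sets of words are concatenated elementwise.

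Fix a logic $\Lambda$. We write $\sigma\leq\tau$ if $\Lambda\vdash\sigma\varphi\to\tau\varphi$ for every $\varphi$. We write $\sigma\equiv\tau$, and call the words \emph{equivalent}, if $\sigma\leq\tau\leq\sigma$. The relation $\leq$ is preserved by appending a word and by prefixing $b$ or $d$, and it is reversed by prefixing $n$. Thus $\equiv$ is a congruence. Moreover, $\sigma\leq n\tau$ iff $\tau\leq n\sigma$. Equivalent words induce the same function on every $\Lambda$-algebra.

Modalities are always counted up to equivalence. Let $\gamma_\Lambda(\ell)$ be the number of classes which contain a word of length at most $\ell$. A \emph{law} is an equation between words. A set of laws is \emph{complete} for the $X$-modalities of $\Lambda$ if the congruence it generates on the words over $X$ is $\equiv$.

\section{The case for \texorpdfstring{$\csf$}{CS4}}

We begin with the laws that do not need $\ax{FS}$.

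\begin{lemma}\label{lem:laws}
The following laws hold in $\csf$:
\begin{align*}
&\text{(L1)}\ \ nnn=n, &&\text{(L2)}\ \ bb=b, &&\text{(L3)}\ \ dd=d,\\
&\text{(L4)}\ \ bdbd=bd, &&\text{(L5)}\ \ dbdb=db, &&\text{(L6)}\ \ bnbnbnb=bnb.
\end{align*}
In $\csf+\ax{N_\Diamond}$ we also have $bn\leq nd$ and
\[
\text{(L7)}\ \ dnb=nb.
\]
\end{lemma}
\begin{proof}
Laws (L1)--(L5) are standard; see~\cite[Lemma 5]{pacheco}. From $bnb\leq nb$ we get $b\leq nbnb$, and hence $b\leq bnbnb$. Appending $nb$ gives one half of (L6), and prefixing $bn$ gives the other.

Axioms $\ax K$ and $\ax{N_\Diamond}$ yield $bn\leq nd$, that is, $d\leq nbn$. Since $b\leq jb$, it follows that $nb\leq dnb\leq nbjb\leq nbb\equiv nb$.
\end{proof}

The next construction lets $jd$ simulate the diamond of an arbitrary reflexive relation.

\begin{definition}\label{def:pairs}
Let $R$ be a reflexive relation on a set $Y$, and let $\mathcal O$ be a topology on $Y$ whose members are $R$-upsets. For $S\subseteq Y$, put $cS:=Y\setminus S$ and $fS:=\{x\mid xRy\text{ for some }y\in S\}$. The algebra $A(Y,R,\mathcal O)$ consists of the pairs $(S,T)$ with $S\subseteq T\subseteq Y$, ordered by inclusion in both components, with
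\[
b(S,T):=(\operatorname{int}S,\operatorname{int}S),\qquad d(S,T):=(S,T\cup fS).
\]
We identify a set $S$ with the pair $(S,S)$. Thus $n(S,T)=cT$ and $jdS=fS$.
\end{definition}

\begin{lemma}
$A(Y,R,\mathcal O)$ is a $\csf^+$-algebra.
\end{lemma}
\begin{proof}
The Heyting algebra is a power of the three-element chain, so $\ax{GD}$ holds. The map $b$ is deflationary, idempotent, and preserves finite meets, including $1$. The map $d$ is inflationary, idempotent, and preserves finite joins, including $0$. Only the diamond half of $\ax K$ remains. The element $b(x\to y)$ is an open set $O$ with $O\land x\leq y$. As $O$ is an $R$-upset, $O\cap fS\subseteq f(O\cap S)$ for all $S$. Hence $O\land dx\leq d(O\land x)\leq dy$.
\end{proof}

\begin{lemma}\label{lem:kt}
Put $g:=cfc$. There are a set $Y$, a reflexive relation $R$ on it, and $S_0\subseteq Y$ such that the sets $wS_0$ and $cwS_0$, for $w$ a word over $\{f,g\}$, are pairwise distinct.
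\end{lemma}
\begin{proof}
Let $\unlhd$ be the least preorder on the words over $\{f,g\}$ with $ugv\unlhd uv\unlhd ufv$ for all $u,v$. It is preserved by prefixing letters. It is antisymmetric, since each generating step increases the number of $f$'s minus the number of $g$'s. Let $Y$ be the set of $\unlhd$-upsets. Put $\Gamma R\Delta$ iff, for every $w$,
\[
gw\in\Gamma\Rightarrow w\in\Delta\qquad\text{and}\qquad w\in\Delta\Rightarrow fw\in\Gamma .
\]
This relation is reflexive. Writing $[w]:=\{\Gamma\mid w\in\Gamma\}$, we have $f[w]\subseteq[fw]$ and $[gw]\subseteq g[w]$.

For the reverse inclusions, fix $\Gamma$ and let $\Delta:=\{v\mid gv\in\Gamma\}$. Then $\Gamma R\Delta$, so $gw\notin\Gamma$ implies $\Gamma\notin g[w]$. If $fw\in\Gamma$, then $\Delta\cup\{v\mid w\unlhd v\}$ is an $R$-successor of $\Gamma$ containing $w$.

Thus $wS_0=[w]$ for $S_0:=[\eps]$. The sets $[w]$ are distinct by antisymmetry. The empty upset belongs to every $c[w]$ and to no $[w]$.
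\end{proof}

\begin{theorem}\label{thm:free}
Let $\csf\subseteq\Lambda\subseteq\csf^+$. Then (L1) and (L3) are complete for the $\{\neg,\Diamond\}$-modalities of $\Lambda$. There are $\Theta(\rho^\ell)$ such modalities of length at most $\ell$, and $\gamma_\Lambda(\ell)=2^{\Theta(\ell)}$.
\end{theorem}
\begin{proof}
The two laws bring every word over $\{n,d\}$ to a reduced form
\[
\sigma=n^{e_0}dn^{e_1}\cdots dn^{e_k},\qquad e_0,e_k\in\{0,1,2\},\quad e_1,\dots,e_{k-1}\in\{1,2\}.
\]
Take $Y,R,S_0$ from Lemma~\ref{lem:kt}, and evaluate $\sigma$ at $S_0$ in $A(Y,R,\{\emptyset,Y\})$. Each $d$ is applied to a pair with equal components. So the second component of the result is
\[
c^{e_0}fc^{e_1}\cdots fc^{e_k}S_0=c^{e_0+\dots+e_k}w_1\cdots w_kS_0,
\]
where $w_i=f$ if $e_i+\dots+e_k$ is even, and $w_i=g$ otherwise. Hence the class of $\sigma$ determines $k$ and the parity of each $e_i$. In particular it determines $e_1,\dots,e_{k-1}$.

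If $k\geq1$, the reduced form of $d\sigma$ has $k$ diamonds when $e_0=0$, and $k+1$ otherwise. So the class of $\sigma$ determines $e_0$, and likewise $e_k$ by means of $\sigma d$. If $k=0$, we only need $\eps\not\equiv j$, which follows from $dd\not\equiv djd$. Therefore distinct reduced forms are inequivalent.

Counted by length, the reduced forms have the generating function $N+xN^2/(1-x^2-x^3)$, where $N=1+x+x^2$. Its unique pole of least modulus is the simple pole $1/\rho$. This gives the first estimate. The second follows, as there are fewer than $3^{\ell+1}$ words of length at most $\ell$.
\end{proof}

With boxes, $\csf$ has equivalences that cannot be obtained by rewriting short factors. Put
\[
\mu_i:=bndn(dj)^id,\qquad \nu_i:=n(dj)^ib .
\]

\begin{lemma}\label{lem:long}
In $\csf$, we have $\mu_i\nu_i\equiv bndb$ for every $i$.
\end{lemma}
\begin{proof}
Work first in $\csf+\ax{N_\Diamond}$. For a word $u$ over $\{n,d\}$, we claim that
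\[
b\leq ub\leq nbnb\ \text{ if $u$ is even},\qquad bnb\leq ub\leq nb\ \text{ if $u$ is odd}.
\]
This holds for $u=\eps$. Prefixing $n$ takes each case to the other, using $\eps\leq j$. Prefixing $d$ preserves the lower bounds by $\ax T$ and the upper bounds by (L7). This proves the claim, and so $bub\equiv bnb$ for odd $u$. Both $\mu_i\nu_i$ and $bndb$ have this form.

Now let $\theta:=\Box\neg\Diamond\bot$. Since $\csf\vdash\theta\to\Box\theta$, the set $\{\psi\mid\csf\vdash\theta\to\psi\}$ is a logic, and it contains $\ax{N_\Diamond}$. Hence $\csf\vdash\theta\to(\mu_i\nu_i\varphi\leftrightarrow bndb\,\varphi)$. Both sides of this biconditional have the form $\Box\neg\Diamond\psi$, so each implies $\theta$ in $\csf$. The hypothesis $\theta$ can therefore be dropped.
\end{proof}

\begin{lemma}\label{lem:ends}
Let $\csf\subseteq\Lambda\subseteq\csf^+$ and $m\in\omega$. The following hold in $\Lambda$, the last two for all sufficiently large $i$.
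\begin{enumerate}
\item No word containing $b$ is equivalent to a $b$-free word.
\item Every word equivalent to $\mu_i$ ends in $d$ and has a $b$-free suffix longer than $m$.
\item Every word equivalent to $\nu_i$ begins with $n$ and has a $b$-free prefix longer than $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\omega$, let $xRy$ iff $x=y$, or $x\geq1$ and $|x-y|=1$. We use the algebras $A_0:=A(\omega,R,\{\emptyset,\omega\})$ and $A_1:=A(\omega,R,\{\emptyset,\{0\},\omega\})$.

(1) On $A_0$, a word containing $b$ takes only the values $\emptyset$ and $\omega$. By induction, a $b$-free word sends $\{0\}$ either to a pair of finite sets containing $0$, or to a pair of cofinite sets omitting $0$. Neither $\emptyset$ nor $\omega$ is such a pair.

(2) In $A_0$, we have $\mu_ix=1$ iff $(jd)^{i+1}x=1$. Let $G_h:=\omega\setminus\{1,\dots,2h\}$. Then $f^rG_h=\omega$ iff $r\geq h$, so $\mu_iG_h=1$ iff $h\leq i+1$. Thus the $\mu_i$ induce pairwise distinct functions on $A_0$.

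By (1), a word equivalent to $\mu_i$ can be written $u'bu$ with $u$ free of $b$. It acts on $A_0$ as $bu$ or as $nbu$. The words $u$ of length at most $m$ give only finitely many such functions, so $u$ is longer than $m$ when $i$ is large. For $x=(\emptyset,G_{i+1})$ we have $jdx=jx=G_{i+1}$, whence $\mu_ix=0$ and $\mu_ijx=1$. So $\mu_i\not\equiv\mu_ij$, and by (L1) the word $u$ cannot end in $n$.

(3) In $A_1$, we have $\nu_i\{0\}=\omega\setminus\{0,\dots,i\}$. Write an equivalent word as $ubu'$ with $u$ free of $b$. Its values are among $u\emptyset$, $u\{0\}$, and $u\omega$. The words $u$ of length at most $m$ give only finitely many such values, so $u$ is longer than $m$ when $i$ is large. For $i\geq1$, the element $\nu_i\{0\}$ is not fixed by $d$, so $u$ cannot begin with $d$.
\end{proof}

\begin{theorem}\label{thm:nfp}
If $\csf\subseteq\Lambda\subseteq\csf^+$, then no finite set of laws is complete for the $\{\neg,\Box,\Diamond\}$-modalities of $\Lambda$.
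\end{theorem}
\begin{proof}
Take finitely many laws of $\Lambda$, and let $m\geq4$ bound the lengths of their sides. Choose $i$ as in Lemma~\ref{lem:ends}, and let
\[
Z:=\{\mu\nu\mid\mu\equiv\mu_i\text{ and }\nu\equiv\nu_i\}.
\]
Replacing a factor of $\mu$, or a factor of $\nu$, by an equivalent word keeps us in $Z$. At the junction of $\mu$ and $\nu$ we always read $dn$. No side of (L1) or (L3) can cross this junction, so $Z$ is closed under these two laws in both directions.

Suppose that a side of one of the given laws crosses the junction. It is $b$-free by items (2) and (3) of Lemma~\ref{lem:ends}, and then the other side is $b$-free by item (1). By Theorem~\ref{thm:free}, the replacement can be carried out by (L1) and (L3). Hence $Z$ is closed under all the given laws in both directions.

Now $\mu_i\nu_i\in Z$, while $bndb$ is too short to be in $Z$. So the given laws do not yield the equivalence of Lemma~\ref{lem:long}.
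\end{proof}

\section{The case for \texorpdfstring{$\isf$}{IS4} and \texorpdfstring{$\gsf$}{GS4}}

In $\isf$, the formula $\neg\Diamond\varphi$ implies $\Diamond\varphi\to\Box\bot$, and hence $\Box\neg\varphi$ by $\ax{FS}$. With Lemma~\ref{lem:laws}, this gives the law
\[
\text{(L8)}\ \ nd=bn,
\]
as in~\cite[Lemma 10]{pacheco}. Let $\approx$ be the congruence generated by (L1)--(L8). We will often use four consequences:
\begin{align}
jbn&\approx nnnd\approx nd\approx bn,\tag{D1}\\
bjb&\approx ndnb\approx jb,\tag{D2}\\
bdbnb&\approx bdbdnb\approx bdnb\approx bnb,\tag{D3}\\
bnbdb&\approx ndbdb\approx ndb\approx bnb.\tag{D4}
\end{align}

\begin{definition}\label{def:nf}
Let $\alpha:=jbd$, that is, $\neg\neg\Box\Diamond$. Let $\pi_m$ be the suffix of length $m$ of the left-infinite word $\cdots\alpha\alpha\alpha$, so that
\[
\pi_{4k}=\alpha^k,\quad\pi_{4k+1}=d\alpha^k,\quad\pi_{4k+2}=bd\alpha^k,\quad\pi_{4k+3}=nbd\alpha^k .
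\]
Define
\begin{align*}
\cT&:=\{\eps,n,j\}, & \cS&:=\{\eps,n,j,b,bn,bj,jb\}, & \cE&:=\{dbd,nb\}\cT,\\
\cU&:=\{\eps,d\}\cT, & \cK&:=\{bnb,bnbnb\}\cU, & \cJ&:=\{\eps,n,d\}\cK .
\end{align*}
The \emph{normal forms} are the words $\pi_ms$ with $m\in\omega$ and $s\in\cS$, the $6$ words in $\cE$, and the $36$ words in $\cJ$.
\end{definition}

We write $w\approx\cJ$ if $w\approx w'$ for some $w'\in\cJ$, and use $w\equiv\cJ$ in the same way.

\begin{lemma}\label{lem:ideal}
If $bnb$ is a factor of $w$, then $w\approx\cJ$. In particular, $w\approx\cJ$ implies $uwu'\approx\cJ$ for all words $u,u'$.
\end{lemma}
\begin{proof}
Up to $\approx$, the set $\cK$ is closed under prefixing $bn$, by (L6), and under appending $n$, by (L1). To see that it is closed under appending $b$ and $d$, it therefore suffices to treat $bnb\,t$ for $t\in\cU$:
\[
\begin{array}{c|cccccc}
t&\eps&n&j&d&dn&dj\\ \hline
bnb\,t\,b&bnb&bnbnb&bnb&bnb&bnbnb&bnb\\
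bnb\,t\,d&bnbd&bnbn&bnbnbn&bnbd&bnbn&bnbnbn
\end{array}
\]
In the first row, the entries for $j$, $d$, and $dn$ use (D2), (D4), and (L7), respectively. The last entry is $bnbdjb\approx bnbdbjb\approx bnbjb\approx bnb$. The second row follows from (L3) and the first row, after a final $nd$ is replaced by $bn$. So every word beginning with $bnb$ reduces to a member of $\cK$.

It remains to see that $\cJ$ is closed under prefixing letters. Let $\{v,v'\}=\{bnb,bnbnb\}$. By (L1)--(L8), (D1), and (D3), prefixing acts as follows:
\[
\begin{array}{c|ccc}
 &n&b&d\\ \hline
v&nv&v&dv\\
nv&v&v'&nv\\
dv&v'&v&dv
\end{array}
\]
The last assertion of the lemma holds because all words in $\cJ$ contain $bnb$.
\end{proof}

\begin{lemma}\label{lem:nf}
For every word $\sigma$ there is a normal form $\tau\approx\sigma$ which belongs to $\cJ$ or is no longer than $\sigma$.
\end{lemma}
\begin{proof}
We use induction on $\sigma$. By Lemma~\ref{lem:ideal}, it suffices to prefix a letter to a normal form outside $\cJ$. Let $t\in\cT$. Let $x=\alpha^ks$ with $s\in\cS$, where $k\geq1$ or $s\notin\cT$. Then $x$ begins with $b$ or $jb$, so $bx\approx x$. The results of prefixing a letter are:
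\[
\begin{array}{c|ccc}
 &n&b&d\\ \hline
x&nx&x&dx\\
dx&\cJ&bdx&dx\\
bdx&nbdx&bdx&dx\\
nbdx&\alpha x&\cJ&nbdx
\end{array}
\qquad
\begin{array}{c|ccc}
 &n&b&d\\ \hline
t&nt&bt&dt\\
dt&bnt&bdt&dt\\
bdt&nbdt&bdt&dbdt\\
nbdt&\alpha t&\cJ&nbdt\\
dbdt&\cJ&bdt&dbdt\\
nbt&jbt&\cJ&nbt
\end{array}
\]
Here $ndx\approx bnx\approx bnbx$ and $dbdx\approx dbdbx\approx dbx\approx dx$. The other entries need at most one law and Lemma~\ref{lem:ideal}.

Four entries may need a further reduction. If $k\geq1$, then $nx\approx\pi_{4k-1}s$. If $k=0$, then either $nx\in\cE$ or $nx=njb\approx nb$. By (L1), $nt$ reduces to $n$ or $j$, and $bnt$ to $bn$ or $bj$. By (D1), $jbt$ reduces to $jb$, $bn$, $bj$ for $t=\eps,n,j$, respectively. Outside $\cJ$, no result is longer than the word from which it was obtained.
\end{proof}

Words in $\cE\cup\cJ$ have length at most $9$. So for $\Lambda\supseteq\isf$ and $\ell\geq9$, the number $\gamma_\Lambda(\ell)$ is the number of classes of normal forms of length at most $\ell$.

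\begin{theorem}\label{thm:criterion}
A logic $\Lambda\supseteq\isf$ has finitely many modalities iff, for some $k\geq1$, it contains every instance of
\[
(\neg\neg\Box\Diamond)^{k+1}\varphi\to(\neg\neg\Box\Diamond)^k\varphi .
\]
In that case it has at most $28k+70$ modalities.
\end{theorem}
\begin{proof}
We have $\alpha\equiv jbdbd\leq jbdjbd=\alpha^2$, so $\alpha\leq\alpha^2\leq\alpha^3\leq\cdots$. If none of the schemas holds, this chain is strict. If $\alpha^{k+1}\equiv\alpha^k$, then $\pi_{m+4}\equiv\pi_m$ for $m\geq4k$, and Lemma~\ref{lem:nf} leaves at most $7(4k+4)+42$ classes.
\end{proof}

We next show that a logic with infinitely many modalities can identify very few of the words $\pi_ms$.

\begin{lemma}\label{lem:rays}
Suppose that $\Lambda\supseteq\isf$ has infinitely many modalities, and let $s,s'\in\cS$. Then $\pi_ms\not\equiv\cJ$ for all $m$. If $\pi_ms\equiv\pi_{m'}s'$, then $m=m'$, and either $s=s'$ or $\{s,s'\}=\{t,bt\}$ for some $t\in\cT$.
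\end{lemma}
\begin{proof}
We first prove:
\begin{equation}\label{eq:ray}
\text{the $\pi_m$ with $m\geq3$ are pairwise inequivalent, and $\pi_m\not\equiv\cJ$.}
\end{equation}
By the tables in Lemma~\ref{lem:nf}, prefixing a letter to $\pi_i$, where $i\geq3$, gives a member of $\cJ$ or some $\pi_h$ with $3\leq h\leq i+1$. Suppose that $\pi_m$ is equivalent to a member of the finite set $\cJ\cup\{\pi_i\mid3\leq i<m\}$. Up to equivalence, this set is then closed under prefixing, so it contains all large powers of $\alpha$. These are pairwise inequivalent by the proof of Theorem~\ref{thm:criterion}, a contradiction.

Put $z:=\pi_4$ if $s$ is even, and $z:=\pi_3$ if $s$ is odd. We have
\[
n\pi_3=\pi_4\approx b\pi_4,\qquad n\pi_4\approx\pi_3\approx d\pi_3,\qquad b\pi_3\approx\cJ .
\]
So if $s'$ has the same parity as $s$, then $s'z\approx\pi_4$ and
\begin{equation}\label{eq:test}
\pi_{m'}s'z\approx\pi_{m'+4}.
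\end{equation}
If $s'$ has the other parity, then $s'z$ reduces to $\pi_3$ or into $\cJ$, and hence so does $\pi_{m'}s'z$. By~\eqref{eq:ray}, it follows that $\pi_ms\not\equiv\cJ$. It also follows that $\pi_ms\equiv\pi_{m'}s'$ forces $m=m'$ and forces $s,s'$ to have the same parity.

The only odd members of $\cS$ are $n$ and $bn$, so let $s,s'$ be even. Prefixing letters, we get $\alpha^ks\equiv\alpha^ks'$ for some $k\geq1$. By (L3), (L4), and $nd\alpha\approx\cJ$,
\[
\alpha^ks\,d\alpha\approx
\begin{cases}
\alpha^{k+1}&\text{if }s\in\{\eps,b\},\\
\cJ&\text{if }s\in\{j,bj\},\\
\alpha^{k+2}&\text{if }s=jb.
\end{cases}
\]
By~\eqref{eq:ray}, $s$ and $s'$ fall under the same case.
\end{proof}

Three witnesses now suffice to separate all normal forms.

\begin{lemma}\label{lem:three}
Let $\isf\subseteq\Lambda\subseteq\SF$. Suppose that:
\begin{enumerate}
\item[(a)] $\Lambda$ has infinitely many modalities;
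\item[(b)] some $\Lambda$-algebra has elements $V,V'$ such that $bnV=V'$, $bnV'=V$, and $V,V',nV,nV',dV,dV'$ are pairwise distinct;
\item[(c)] some nontrivial $\Lambda$-algebra has an element $E$ with $jE=E$, $jdE=1$, and $bdE=0$.
\end{enumerate}
Then distinct normal forms are inequivalent in $\Lambda$.
\end{lemma}
\begin{proof}
Since $\Lambda\subseteq\SF$, equivalent words have the same parity.

\emph{The words $\pi_ms$.} For $k\geq1$ and $t\in\cT$, the words $\alpha^kt$ and $\alpha^kbt$ are classically equivalent to $bdt$ and $bdbt$, which differ in $\SF$. So $\pi_mt\not\equiv\pi_mbt$ for all $m$. By Lemma~\ref{lem:rays}, the words $\pi_ms$ are inequivalent to one another and to the members of $\cJ$.

\emph{The set $\cE$.} Prefixing $b$ to the three words $dbdt$ gives the words $\pi_2t$. Prefixing $n$ to the three words $nbt$ gives $jb,bn,bj$. Hence no member of $\cE$ is equivalent to a member of $\cJ$, or to another member of its own triple. The two triples are separated by $\SF$.

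Now fix $\pi_ms$, and take $z$ as in~\eqref{eq:test}. If $nbt\equiv\pi_ms$, then $t$ and $s$ have opposite parities. So $\pi_{m+4}\equiv nbtz\approx nb\pi_3\approx\cJ$, contrary to~\eqref{eq:ray}. If $dbdt\equiv\pi_ms$, then $\pi_{m+4}\equiv dbd\pi_4\approx\pi_5$, so $m=1$. Prefixing $b$ gives $\pi_2t\equiv\pi_2s$, so $s=t$. But $dbdt$ and $dt$ differ in $\SF$.

\emph{The set $\cJ$.} In (b) we have $V=bnb(nV)$. By (L2), (D1), and (D3), $bV=jV=bdV=V$, and by (L7), $bdnV=bnV=V'$. Thus, for $t\in\cU$, the element $btV$ is $V$ if $t$ is even and $V'$ if $t$ is odd. As $bn$ exchanges $V$ and $V'$, the even members of $\cK$ send $V$ to $V$, and the odd members send it to $V'$.

Suppose that $u\kappa\equiv u'\kappa'$, with $u,u'\in\{\eps,n,d\}$ and $\kappa,\kappa'\in\cK$. Evaluating at $V$ shows that $u=u'$. Since $nn\kappa\approx bd\kappa\approx\kappa$, and likewise for $\kappa'$, we get $\kappa\equiv\kappa'$. Prefixing $bn$ permutes $\cK$ and changes parity, so it remains to separate the six even members of $\cK$.

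Take $E$ as in (c), and note that $bnE=ndE=0$. The following values do the job; blank entries are not needed.
\[
\begin{array}{l|ccc|ccc}
 &bnbnb&bnbnbj&bnbdn&bnbnbd&bnbnbdj&bnbn\\ \hline
\text{class in }\SF&bdb&bdb&bdb&bd&bd&bd\\
\text{value at }dE&0&1&1&0&1&1\\
\text{value at }nE& &0&1& & & \\
\text{value at }E& & & & &0&1
\end{array}
\]
So $\kappa=\kappa'$.
\end{proof}

For (a) in $\gsf$ we use the frame of~\cite[Definition 7]{pacheco}, without its extra world.

\begin{definition}\label{def:ladder}
The frame $L$ has points $x_i,y_i$ for $i\in\omega$. Apart from loops, its relations are $x_i\preceq y_i$, and $y_i\sqsubseteq x_h$ and $y_i\sqsubseteq y_h$ for $h<i$. Put $U_k:=\{x_i,y_i\mid i<k\}$.
\end{definition}

\begin{lemma}\label{lem:gsf}
$\gsf$ satisfies (a), (b), and (c).
\end{lemma}
\begin{proof}
(a) In $L$, every proper $\sqsubseteq$-step starts at some $y_i$. This point is $\preceq$-maximal, and its $\sqsubseteq$-successors form a $\preceq$-upset. So both frame conditions hold, and the upsets of $L$ form a $\gsf$-algebra. If an upset $F\neq1$ contains $y_0$, then $dF=F\cup\{y_i\mid i\in\omega\}$, and hence
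\begin{equation}\label{eq:ladder}
bdF=U_k\cup\{y_k\},\quad\text{where $k$ is least with $x_k\notin F$.}
\end{equation}
In particular $\alpha U_k=U_{k+1}$ for $k\geq1$, so the powers of $\alpha$ are pairwise inequivalent.

(b) Take the layered frame with $P=\{0<1\}$ and $D=\{r,l,l'\}$, where $R_0$ is the identity and $R_1$ adds the pairs $(r,l)$ and $(r,l')$. List coordinates in the order $r,l,l'$, and put $V:=(\emptyset,P,\emptyset)$ and $V':=(\emptyset,\emptyset,P)$. Then
\[
nV=(P,\emptyset,P),\qquad bnV=V',\qquad dV=(\{1\},P,\emptyset).
\]
Exchanging $l$ and $l'$ gives the values for $V'$.

(c) Take $P=D=\omega$, with the usual order on $P$. Let $xR_py$ iff either $x=y$, or $x<y$ and $y$ is even or at most $p$. These preorders increase with $p$. Put $E(x):=P$ for odd $x$ and $E(x):=\emptyset$ for even $x$, so that $jE=E$. For even $x$ we have $dE(x)=\{p\mid p>x\}$, and thus $jdE=1$. Given $x$ and $p$, any even $y>\max(x,p)$ has $xR_py$ and $p\notin dE(y)$. Thus $bdE=0$.
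\end{proof}

For $\isf+\ax{RV}$ we keep the modal relation constant and let $P$ branch.

\begin{lemma}\label{lem:rv}
$\isf+\ax{RV}$ satisfies (a), (b), and (c).
\end{lemma}
\begin{proof}
For (a) and (c), let $P$ be the tree $\omega^{<\omega}$, ordered by extension. Write $|p|$ for the length of $p$, and ${\uparrow}p$ for the cone of its extensions. For an upset $F$ of $P$, we have $q\in jF$ iff every extension of $q$ has an extension in $F$. Finite unions of cones are fixed by $j$: if $q$ extends none of $p_1,\dots,p_m$, then some child of $q$ is incomparable with all of them.

(a) Let $D$ be the set of finite sequences $z=\langle(p_1,k_1),\dots,(p_m,k_m)\rangle$ in $P\times\omega$ such that each index $i$ satisfies one of:
\begin{enumerate}
\item[(i)] $|p_i|\geq i$;
\item[(ii)] there is $h<i$ with $p_h\leq p_i$, $k_h=k_i+1$, and $|p_i|\geq h$.
\end{enumerate}
Let $zRz'$ iff $z$ is an initial segment of $z'$, and put
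\[
W_k(z):=\bigcup\{{\uparrow}p_i\mid k_i\leq k\}.
\]
Then $jW_k=W_k$. The sequence $\langle(\langle0\rangle,k+1)\rangle$ shows that $W_k<W_{k+1}$. So it is enough to prove $\alpha W_k=W_{k+1}$.

As $W_k(z)$ increases along $R$, we have $W_k\leq bdW_k$. Suppose that the $h$-th entry of $z$ is $(p_h,k+1)$, and that $q\geq p_h$ and $|q|\geq h$. By (ii), the pair $(q,k)$ may be appended to any extension of $z$. Hence $q\in bdW_k(z)$. It follows that every member of the upset $W_{k+1}(z)$ has an extension in $bdW_k(z)$. Therefore $W_{k+1}\leq\alpha W_k$.

Conversely, let $q\notin W_{k+1}(z)$. Extend $z$ to a sequence $z'$ with $|z'|\geq|q|$, using new nodes which are longer than $q$ and long enough to satisfy (i). Then $q\notin W_{k+1}(z')$. Suppose that $q\in W_k(z'')$ for some extension $z''$ of $z'$, say $p_i\leq q$ and $k_i\leq k$. This entry is not in $z'$, so $i>|z'|\geq|q|\geq|p_i|$, and (i) fails. By (ii), there is $h\leq|p_i|\leq|z'|$ with $p_h\leq q$ and $k_h\leq k+1$. This puts $q$ in $W_{k+1}(z')$, a contradiction. So $q\notin dW_k(z')$, and $q\notin bdW_k(z)$. We have shown $bdW_k\leq W_{k+1}$, whence $\alpha W_k\leq jW_{k+1}=W_{k+1}$.

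(c) Let $D:=P$, let $xRy$ iff $|x|\leq|y|$, and put $E(x):={\uparrow}x$. Then $jE=E$ and $dE(x)=\{q\mid|q|\geq|x|\}$. So $jdE=1$ and $bdE=0$.

(b) Now let $P$ consist of a root $0$ and two incomparable points $1,2$. Let $D=\{r,l,l'\}$, and let $R$ be the reflexive closure of $\{(r,l),(r,l')\}$. Put $V:=(\emptyset,\{1\},\{2\})$ and $V':=(\emptyset,\{2\},\{1\})$. Then
\[
nV=(P,\{2\},\{1\}),\qquad bnV=V',\qquad dV=(\{1,2\},\{1\},\{2\}),
\]
and symmetrically for $V'$.
\end{proof}

\begin{theorem}\label{thm:isf}
Let $\Lambda\supseteq\isf$ be contained in $\gsf$ or in $\isf+\ax{RV}$. Then every modality is equivalent to exactly one normal form, the laws (L1)--(L8) are complete, and
\[
\gamma_\Lambda(\ell)=7\ell+37\qquad\text{for all }\ell\geq9 .
\]
The numbers of $\{\Box,\Diamond\}$-, $\{\neg,\Box\}$-, and $\{\neg,\Diamond\}$-modalities are $7$, $22$, and $24$.
\end{theorem}
\begin{proof}
Normal forms exist by Lemma~\ref{lem:nf} and are unique by Lemmas~\ref{lem:three}--\ref{lem:rv}. As Lemma~\ref{lem:nf} uses only (L1)--(L8), these laws are complete. The lengths of the seven words in $\cS$ add up to $12$. So for $\ell\geq9$ there are $7(\ell+1)-12+42$ normal forms of length at most $\ell$.

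By (L2)--(L5), the $\{b,d\}$-modalities are those in~\eqref{eq:seven}, as in every logic between $\csf$ and $\SF$. By the tables above, the set of $22$ normal forms
\begin{equation}\label{eq:nb}
\cS\ \cup\ nb\cT\ \cup\ \{\eps,n\}\{bnb,bnbnb\}\cT
\end{equation}
is closed under prefixing $n$ and $b$, up to $\approx$. It contains $\eps$ and its words are $d$-free, so it lists the $\{n,b\}$-modalities. Likewise, the set of $24$ normal forms
\begin{equation}\label{eq:nd}
\{\eps,d\}\{\eps,n,j,bn,bj\}\ \cup\ \{nbn,nbj\}\ \cup\ \{\eps,n,d\}\{bnb,bnbnb\}\{n,j\}
\end{equation}
contains $\eps$ and is closed under prefixing $n$ and $d$. In these words each $b$ is followed by $n$, so (L8) turns them into $b$-free words.
\end{proof}

Lemma~\ref{lem:rays} also determines the possible growth of all other extensions.

\begin{theorem}\label{thm:slopes}
For every logic $\Lambda\supseteq\isf$ there are $a\in\{0,4,5,7\}$ and an integer $a_0$ such that $\gamma_\Lambda(\ell)=a\ell+a_0$ for all large $\ell$. Each of the four values of $a$ is attained by an extension of $\gsf$.
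\end{theorem}
\begin{proof}
If $\Lambda$ has finitely many modalities, take $a=0$. Otherwise, call $t\in\cT$ \emph{merged} if $\pi_mt\equiv\pi_mbt$ for some $m$, and hence for all larger $m$. Appending $n$ shows that $n$ is merged if $\eps$ is, and that $n$ is merged iff $j$ is. So the number $e$ of merged words is $0$, $2$, or $3$.

By Lemma~\ref{lem:rays}, each member of the finite set $\cE\cup\cJ$ is equivalent to at most two words $\pi_ms$. For large $\ell$, the normal forms of length exactly $\ell$ are the seven words $\pi_{\ell-|s|}s$. By the same lemma they are pairwise inequivalent, and one of them is equivalent to a shorter normal form iff $s=bt$ with $t$ merged. So $\gamma_\Lambda(\ell)-\gamma_\Lambda(\ell-1)=7-e$ for all large $\ell$.

The values $0$ and $7$ are attained by $\SF$ and $\gsf$. For $4$, take the logic of the frame $L$, which has infinitely many modalities. We claim that $bdF=bdbF$ for every upset $F$ of $L$, so that $\eps$ is merged. This is clear for $F=1$. If $y_0\notin F$, both sides are empty. Otherwise, let $k$ be as in~\eqref{eq:ladder}. Then $bF$ contains $U_k\cup\{y_0\}$ and omits $x_k$, so~\eqref{eq:ladder} gives the same value for $F$ and $bF$.

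For $5$, let $C$ be the chain $0<h<1$, where $b$ and $d$ fix $0$ and $1$, $bh=0$, and $dh=1$. Axiom $\ax{FS}$ holds in $C$: if $x=0$ then $b(x\to y)=1$, and otherwise $(dx\to by)=by\leq b(x\to y)$. Axiom $\ax K$ holds because $b(x\to y)\neq0$ implies $x\leq y$, and the other axioms of $\gsf$ are immediate. In $C$ we have $bn=n$, while $\alpha^kh=1$ and $\alpha^kbh=0$ for all $k\geq1$. So in the logic of the formulas valid in both $L$ and $C$, the word $n$ is merged and $\eps$ is not.
\end{proof}

\section{The case for \texorpdfstring{$\gsfc$}{GS4c}}

Used together, $\ax{GD}$ and $\ax{RV}$ give one more law.

\begin{lemma}
The following law holds in $\gsfc$:
\[
\text{(L9)}\ \ jdn=dn .
\]
\end{lemma}
\begin{proof}
Axiom $\ax{GD}$ implies $\neg\neg\varphi\lor\neg\varphi$. Necessitation and $\ax{RV}$ give $\Box\neg\neg\varphi\lor\Diamond\neg\varphi$. By (L8), this is $\neg\Diamond\neg\varphi\lor\Diamond\neg\varphi$. Hence $\Diamond\neg\varphi$ is equivalent to its double negation.
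\end{proof}

Let $\sim$ be the congruence generated by (L1)--(L9).

\begin{lemma}\label{lem:35}
Modulo $\sim$, every word equals one of the following $35$:
\begin{itemize}
\item the $7$ words $\eps,\ b,\ d,\ bd,\ db,\ bdb,\ dbd$;
\item the $12$ words $n,\ j,\ nb,\ jb,\ bn,\ nbn,\ bj,\ nbj,\ nbd,\ jbd,\ nbdb,\ jbdb$;
\item the $16$ words in $\{\eps,n\}\{bnb,bnbnb\}\{\eps,n,j,d\}$.
\end{itemize}
\end{lemma}
\begin{proof}
By (L9) and (L8), $dn\sim nbj$, and so $dj\sim nbn$. Let $\{v,v'\}=\{bnb,bnbnb\}$. Then
\[
dv\sim djv\sim nbnv\sim nv',\qquad vdn\sim v'j,\qquad vdj\sim v'n .
\]
Hence every member of $\cJ$ reduces to the third group.

If $bx\approx x\approx jx$, then $dx\sim djx\sim nbnbx$, which reduces into $\cJ$. This applies to $x\in\{bn,bj,jb,\alpha,\alpha b\}$. So $\pi_ms$ reduces into $\cJ$ when $s\in\{bn,bj,jb\}$ and $m\geq1$, and when $s\in\{\eps,b\}$ and $m\geq5$. For $s\in\{n,j\}$, the word $ds$ reduces to $nbj$ or $nbn$. So $bds$ reduces into $\cJ$, as do $dbds$ and all $\pi_ms$ with $m\geq2$. The remaining normal forms are those in the first two groups.
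\end{proof}

\begin{theorem}\label{thm:gsfc}
$\gsfc$ has exactly $35$ modalities, and (L1)--(L9) are complete for them. The numbers of its $\{\Box,\Diamond\}$-, $\{\neg,\Box\}$-, and $\{\neg,\Diamond\}$-modalities are $7$, $22$, and $16$.
\end{theorem}
\begin{proof}
We separate the words of Lemma~\ref{lem:35}. Our frames are layered, with $P$ a chain and $R$ constant, so they validate $\gsfc$.

The seven words of the first group differ in $\SF$. If $P$ has two points and $D$ has one, they all act as the identity, while $j$ does not. So none of them satisfies $jw\equiv w$. Each of the other $28$ words does, since it begins with $n$ or $bn$.

Up to $\sim$, prefixing $n$ is an involution of these $28$ words which exchanges even and odd. As $\SF$ separates the parities, it suffices to treat the $14$ even words. We arrange them by their class in $\SF$. The words $j$ and $nbn$ are alone in their classes, and the others are:
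\[
\begin{array}{c|l|l}
\text{class in }\SF&\text{left}&\text{right}\\ \hline
b&jb&bj\\
bd&jbd,\ bnbnbd&bnbn\\
db&nbnb&nbnbj\\
bdb&jbdb,\ bnbnb&bnbnbj\\
dbd&nbnbd&nbnbnbn
\end{array}
\]
Let $P=D=\omega$, let $R$ be the usual order, and put $F(x):=\{p\mid p\geq x\}$. Then $nF=bF=0$ and $dF=F$. At $F$, the words on the left take the value $0$ and those on the right take the value $1$.

Two pairs remain. Let $P=\omega$ and $D=\omega\cup\{r\}$, and let $R$ be the reflexive closure of $\{r\}\times\omega$. Put $G(r):=\emptyset$, and $G(x):=\{p\mid p\geq x\}$ for $x\in\omega$. Then $bG=bdG=G$ and $bnG=0$. Hence
\[
jbdG=jbdbG=jG\neq1,\qquad bnbnbdG=bnbnbG=1 .
\]
So the $35$ words are pairwise inequivalent, and completeness follows from Lemma~\ref{lem:35}.

The $22$ words in~\eqref{eq:nb} all occur among the $35$. In~\eqref{eq:nd}, eight words begin with $d$ and differ from $d$. Each has the form $dx$ with $jx\approx x$, so $dx\sim nbnx$, which reduces to one of the other sixteen words in~\eqref{eq:nd}. Those sixteen occur among the $35$.
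\end{proof}

\section{Conclusion}

Along the chain $\csf\subseteq\isf\subseteq\gsf\subseteq\gsfc$, the equivalences between modalities change twice. Passing to $\isf$ turns exponential growth into linear growth, and this step requires $\ax{FS}$. Passing to $\gsfc$ leaves $35$ classes, and this step requires both $\ax{GD}$ and $\ax{RV}$.

Two questions remain open. For the full alphabet in $\csf$ we have given neither normal forms nor the exact base of the exponential growth; by Theorem~\ref{thm:nfp}, any complete set of laws must be infinite. We also do not know whether the condition of Theorem~\ref{thm:criterion} can be decided from a finite axiomatization of an extension of $\isf$.

\end{document}
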